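# Local Averaging Suffices: The Optimal Cost of Non-Convex Federated Learning on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated learning, hubs average the updates of nearby clients between rare global aggregations. Existing analyses bound the error of particular algorithms. They do not say how much this averaging is worth, or whether hubs that did more would gain more. We answer both questions for smooth non-convex losses. We allow any network, with arbitrary link prices, delays, computing speeds and noise levels, and any family of quadratic bounds on data heterogeneity. In this generality we determine the minimax cost of finding a stationary point, up to one global aggregation and logarithmic factors in cost and accuracy. The optimum is attained by a single coordinator that requests averages at nested periods. Consequently, such a scheme matches every distributed algorithm on all links at once, up to the same losses. For a two-level network with groups of $K$ clients, we compute the gain from local averaging in closed form. In traffic it is at most of order $\sqrt K$, and it reaches this order at high accuracy when local links are cheap.

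## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [11]. Links in real networks differ greatly in price and delay. It is therefore natural to average often over cheap links and rarely over expensive ones.

Wang, Wang, Chen and Ji [17] analyzed such a method, hierarchical federated SGD (HF-SGD). They split data heterogeneity into a global divergence between groups and local divergences inside groups. They asked how much is gained when hubs average, and they answered by comparing two upper bounds.

Behind this comparison lies a broader question: *given a network and what is known about the heterogeneity of its clients, what is the cheapest way to train?* The design space is large. Every hub may keep its own model, as in HF-SGD. Neighbors may gossip, and the computation may move to whichever region has useful data at the moment. Moving looks especially attractive when divergence is bounded only on average, because then most groups are accurate at every point. We show that none of these options saves more than logarithmic factors in the worst case. Our contributions are as follows.

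- We define one quantity $\Lambda$ through a mean-estimation game on the network. It determines the minimax cost for every network and every family of quadratic heterogeneity bounds (Theorems 1 and 2). The lower bound covers all randomized algorithms, with messages of any length.
- We show that one coordinator suffices, while all other nodes only compute gradients, forward and average. Such a scheme matches any algorithm simultaneously in time, in the load on each link and in the work of each client (Corollary 1).
- Under the assumptions of [17], we compute the optimal traffic, the optimal time and the gain from local averaging (Corollary 2).

## 2 Related Work

Hierarchical FL was analyzed in [4, 9, 17], and Fang et al. [6] added drift correction. These works prove upper bounds. So do Sokolov et al. [14], for finite sums with two levels of similarity, and Jiang et al. [8], for a server that pays different prices for different ways of selecting clients.

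The closest work is by Tyurin and Richtárik [16]. They find the optimal time under arbitrary delays and computing speeds in two extreme cases, identical losses and unrelated losses. Their methods also use one pivot worker. Tyurin [15] studies bandwidth constraints. Patel et al. [12] give lower bounds for a star under similarity assumptions, and Lu and De Sa [10] for worst-case graphs. Peng et al. [13] settle the oracle complexity of individually smooth finite sums. To our knowledge, no earlier lower bound treats a given network together with a given heterogeneity structure. Optimality on every topology is the goal called universal optimality in distributed computing [7].

Several of our tools are known. The algorithm combines the normalized steps of SPIDER [5] with nested variance reduction [18]. The lower bound uses hidden chains, random rotations and soft projections from [3]. It confines heterogeneity to the front of the chain, as [1] does for noise, and it spreads a hidden direction over all clients, as in [13]. The new parts are a smooth gadget that detects *where* in the network the algorithm is working, in the spirit of fingerprinting codes [2], and an argument that charges the algorithm for changing place.

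Section 3 gives the model and the algorithm, and Section 4 the analysis. Section 5 computes the gain from local averaging. Section 6 concludes.

## 3 Network Model and Nested Averaging

There are $n$ clients, and the objective is
$$f(w)=\frac1n\sum_{j=1}^nF_j(w),\qquad w\in\mathbb R^d .$$
We seek an $\varepsilon$-stationary point, meaning $\|\nabla f(w)\|\le\varepsilon$.

The clients are some of the nodes of a connected undirected graph. The other nodes are hubs or servers. Time runs in ticks, and there are two kinds of actions.

- A *message* over link $e$ takes $\tau_e\ge1$ ticks and has price $c_e\ge0$.
- A *call* by client $j$ returns a fresh stochastic gradient of $F_j$ at a chosen point. It takes $\tau_j\ge1$ ticks and has price $c_j\ge0$. A client makes one call at a time.

Each tick has price $c_0\ge0$. A run ends when some node outputs a point, and its *cost* is the sum of all prices paid. Traffic, wall-clock time and computation are special cases.

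An *algorithm* is any randomized protocol in this model. Nodes may share randomness and send messages of any length. We require only that the algorithm be defined in every dimension and stop within some finite number $Q$ of ticks that does not depend on $d$.

A *plan rooted at client $v$* is a finite schedule in which a node acts only after it has been reached. Client $v$ is reached at time $0$, and any other node is reached when it first receives a message. We write $q_j$ for the number of calls of client $j$. *Weights* for the plan are real numbers $a_j$ with $\sum_ja_j=1$ and $a_j=0$ whenever $q_j=0$.

**Algorithm 1 (nested averaging).** The inputs are a coordinator $v$, a step length $\gamma$, a horizon $T$, and distributions $\Pi_0,\Pi_1,\dots$ over weighted plans rooted at $v$.

1. Set $w^0=0$. Obtain an estimate $g^0$ of $\nabla f(0)$ by one global minibatch aggregation.
2. For $t=1,\dots,T-1$:
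   - Set $w^t=w^{t-1}-\gamma g^{t-1}/\|g^{t-1}\|$, with $0/0=0$.
   - Let $2^i$ be the largest power of two dividing $t$, and let $t'=t-2^i$.
   - Draw a weighted plan from $\Pi_i$ and send $(w^t,w^{t'})$ along it.
   - Client $j$ averages $q_j$ stochastic gradients at each of the two points. Let $d_j$ be the first average minus the second.
   - Sum the vectors $a_jd_j$ on the way back to $v$, and set $g^t=g^{t'}+\sum_ja_jd_j$.
3. Output a uniformly random iterate.

Level $i$ has period $2^{i+1}$. The levels generalize the local and global periods of HF-SGD. Each message carries at most two vectors.

## 4 Convergence Analysis

### 4.1 Assumptions

Let $\nabla F(w)$ be the matrix with rows $\nabla F_1(w),\dots,\nabla F_n(w)$. Matrix norms are Frobenius norms unless stated otherwise. Heterogeneity is described by two finite families $\mathcal B_0,\mathcal B_1$ of matrices with $n$ columns and zero row sums. We assume that only constant vectors lie in the kernels of all of them.

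**Assumption 1.** The following bounds hold for all $w,w'$ and are known to the algorithm.

a) **Lipschitz gradient.** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

b) **Bounded variance.** The calls of client $j$ are unbiased and have variance at most $\sigma_j^2$.

c) **Bounded divergences.** $\|B\nabla F(w)\|\le1$ for all $B\in\mathcal B_0$.

d) **Bounded second-order divergences.** $\|B(\nabla F(w)-\nabla F(w'))\|\le\|w-w'\|$ for all $B\in\mathcal B_1$.

Part c) includes the global and local divergences of [17], with any number of levels and with overlapping groups. Part d) includes uniform, averaged, pairwise and nested Hessian similarity. Up to a factor of two, it also includes individual and mean-square smoothness.

Throughout, $\varepsilon^2\le L\Delta$, and $C$ denotes universal constants. We set
$$\ell=\Big\lceil\log_2\frac{128L\Delta}{\varepsilon^2}\Big\rceil,\qquad 
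\chi=\max\Big\{2,\ \max_{B\in\mathcal B_0}\varepsilon\|B\|,\ \max_{B\in\mathcal B_1}L\|B\|\Big\}.$$

### 4.2 The Price of an Estimate and the Upper Bound

A matrix $z$ with rows $z_1,\dots,z_n$ is *$r$-admissible* if
$$\sum_jz_j=0,\qquad \|Bz\|\le1\ \ (B\in\mathcal B_0),\qquad \|Bz\|\le r\ \ (B\in\mathcal B_1).$$
It describes how the clients' gradients can drift apart while the model moves a distance $r$. A plan is *$\delta$-sufficient* for $z$ if it has weights with
$$\Big\|\sum_ja_jz_j\Big\|^2+\sum_{j:q_j>0}\frac{a_j^2\sigma_j^2}{q_j}\le\delta^2. \tag{1}$$
Define
$$P_v(r,\delta)=\max_{z\ r\text{-admissible}}\ \min\{\text{cost of a plan rooted at }v\text{ that is }\delta\text{-sufficient for }z\},$$
$$\Lambda(\delta)=\min_{\text{clients }v}\ \sup_{r\ge\delta/L}\frac{P_v(r,\delta)}r. \tag{2}$$
Thus $\Lambda$ is the price per unit distance of tracking the gradient from the best location. It is nonincreasing in $\delta$.

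One global aggregation is always sufficient. It needs at most one message per link and $q=1+\lfloor\max_j\sigma_j^2/(n\delta^2)\rfloor$ calls per client. Its duration is at most the delay diameter plus $q\max_j\tau_j$. Let $R^0(\delta)$ be this vector of resource bounds, and let $W(\delta)$ be its cost. Then $P_v(r,\delta)\le W(\delta)$. Only finitely many cost values lie below $W(\delta)$, so the maximum and minimum in $P_v$ are attained.

**Lemma 1.** There is a finitely supported distribution over weighted plans rooted at $v$, each of cost at most $P_v(r,\delta)$, under which the left side of (1) has expectation at most $2\delta^2$ for every $r$-admissible $z$.

**Theorem 1.** Let $\varepsilon^-=\varepsilon/(48\ell)$. Under Assumption 1, Algorithm 1 with suitable inputs finds an $\varepsilon$-stationary point with probability at least $2/3$, at cost at most
$$25\,\ell\,\frac\Delta\varepsilon\,\Lambda(\varepsilon^-)+2W(\varepsilon^-).$$

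All proofs are in the appendix.

### 4.3 The Lower Bound and Comparison to Arbitrary Algorithms

**Theorem 2.** There are universal constants $C_*,C$ such that the following holds with $\varepsilon^+=C_*\ell\varepsilon$. For every algorithm there is an instance satisfying Assumption 1 on which, with probability at least $9/10$, the output is not $\varepsilon$-stationary or the cost is at least
$$\frac{1}{C\,\ell\log(n\chi\ell)}\,\frac\Delta\varepsilon\,\Lambda(\varepsilon^+)-W(\varepsilon).$$
The dimension of the instance is polynomial in $Q$, $\chi$, $L\Delta/\varepsilon^2$ and the size of the network.

**Remark.** The two theorems identify the optimal cost as $(\Delta/\varepsilon)\Lambda$. The term $W(\delta)$ does not depend on $\Delta$. The gap between $\varepsilon^-$ and $\varepsilon^+$ costs only a power of $\ell$ wherever $\Lambda$ varies polynomially. This always holds when $\mathcal B_0$ is empty, because rescaling $z$ and repeating each call $k^2$ times gives $\Lambda(\delta/k)\le k^3\Lambda(\delta)$ for integers $k\ge1$.

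The difficulty in Theorem 2 is the order of play in (2). The adversary chooses $z$ *after* seeing $v$, but an algorithm need not commit to any location. Our instance is a chain of stages. To enter a stage, the algorithm must use the gradient of some client $j$, and this gradient carries a faint signature of $j$. The objective amplifies the signature in logarithmically many steps. It then poses the estimation problem that is hardest *from $j$*. Stages of different scales are interleaved, so the algorithm cannot profit from serving each scale at a different location.

Since the theorems hold for all prices, they also give a comparison that involves no prices.

**Corollary 1 (one coordinator suffices).** Suppose an algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1. Suppose it uses at most $R_0$ ticks, $R_e$ messages on each link $e$, and $R_j$ calls at each client $j$. Then Algorithm 1, with inputs drawn once at random, finds a $C\ell^2\varepsilon$-stationary point with probability at least $2/3$. Its expected resource vector is entrywise at most
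$$C\log(n\chi\ell)\,\big(R+R^0(\varepsilon)\big).$$

## 5 The Gain from Local Averaging

We return to the setting of [17]. A server is linked to $N\ge2$ hubs, and hub $i$ is linked to a group $\mathcal V_i$ of $K\ge2$ clients with average loss $f_i$. The global and local divergences satisfy
$$\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta_g^2,\qquad \frac1K\sum_{j\in\mathcal V_i}\|\nabla F_j-\nabla f_i\|^2\le\zeta_l^2\quad\text{for all } i.$$
The functions $f$ and $F_j-f$ have $L$-Lipschitz gradients, which is the smoothness assumption of [17] up to a factor of two. Every client has variance bound $\sigma^2$. Here $\chi\le\max\{2,\varepsilon/\zeta_g,\varepsilon/\zeta_l\}$. The symbol $\asymp$ hides universal constants.

**Corollary 2.** Let $\zeta_l\ge2\varepsilon$.

a) **Traffic.** Let server links have price $c_g$ and client links price $c_l\le c_g$, with ticks and calls free. Suppose $\zeta_g\ge2\varepsilon$. Put $X=\min\{\sqrt N,\zeta_g/\varepsilon\}$ and $Y=\min\{\sqrt KX,\zeta_l/\varepsilon\}$. Then
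$$\frac\Delta\varepsilon\Lambda(\varepsilon)\asymp\frac{L\Delta}{\varepsilon^2}\,(c_gX+c_lY).$$
If instead every client is linked directly to the server at price $c_g$, the last factor becomes $c_g(X+Y)$.

b) **Time.** Let calls take one tick, client links $I$ ticks and server links $G\ge I$ ticks. Let $c_0=1$ and let all other prices be zero. Then
$$\frac\Delta\varepsilon\Lambda(\varepsilon)\asymp\frac{L\Delta}{\varepsilon^2}\times
\begin{cases}G+\dfrac{\sigma^2}{n\varepsilon^2},&\zeta_g\ge3\varepsilon/\sqrt N,\\[2mm]
\min\Big\{G+\dfrac{\sigma^2}{n\varepsilon^2},\ I+\dfrac{\sigma^2}{K\varepsilon^2}\Big\},&\zeta_g\le\varepsilon/(2\sqrt N).\end{cases}$$

**Remark.** Suppose both divergences exceed $2\varepsilon^+$, and $\Delta$ is large enough that $W$ is negligible. By part a), the best algorithm with hubs beats the best algorithm without hubs by the factor
$$\max\Big\{1,\ \min\Big\{\frac{c_g}{c_l},\ \sqrt K,\ \frac{\zeta_l}{\min\{\zeta_g,\sqrt N\varepsilon\}}\Big\}\Big\} \tag{3}$$
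in traffic, up to logarithms. At high accuracy this is $\min\{c_g/c_l,\sqrt K\}$, however the clients are grouped.

The optimum uses $\widetilde O(\sqrt NL\Delta/\varepsilon^2)$ server messages. The guarantee for HF-SGD needs at least order $NL\Delta/\varepsilon^2$, because its step size is $O(1/(GL))$ for global period $G$.

Time behaves differently. By part b), hubs can save more than logarithmic factors only when the global divergence is below roughly $\varepsilon/\sqrt N$. Having it below $\varepsilon$ is not enough.

## 6 Conclusion

We have characterized the cost of smooth non-convex FL on every network under every family of quadratic heterogeneity bounds. In the worst case, the value of a hierarchy comes from averaging inside the network and from nesting the periods. Keeping separate models at separate hubs adds at most logarithmic factors.

The results assume that the heterogeneity bounds are known. They count messages rather than bits, and the lower bound needs high dimension. We do not give an efficient way to compute optimal plans on general graphs. Removing the logarithms and treating convex losses remain open.

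# Appendix

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

Admissibility depends only on the Gram matrix $Z=zz^\top$. The admissible Gram matrices form a closed convex set, which is bounded by the assumption on kernels. For a fixed weighted plan, the left side of (1) is affine in $Z$.

Each admissible $Z$ has a neighborhood on which some weighted plan of cost at most $P_v(r,\delta)$ has value below $2\delta^2$. Take a finite subcover. The minimax theorem, applied to the finitely many resulting affine functions, gives the distribution. ∎

### A.2 Proof of Theorem 1

Let $\delta=\varepsilon^-$, $\gamma=\varepsilon/(6L)$ and $T=\lceil48L\Delta/\varepsilon^2\rceil$. Let $v$ attain $\Lambda(\delta)$, and take $\Pi_i$ from Lemma 1 with $r=2^i\gamma$. The initial estimate has mean squared error at most $\delta^2$. It costs at most $2W(\delta)$, including the return trip.

**Error.** At a step of level $i$ we have $\|w^t-w^{t'}\|\le2^i\gamma$. Hence the vectors
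$$z_j=\tfrac12\big[\nabla(F_j-f)(w^t)-\nabla(F_j-f)(w^{t'})\big]$$
are $2^i\gamma$-admissible. The plan and the samples are fresh. So $\sum_ja_jd_j$ estimates $\nabla f(w^t)-\nabla f(w^{t'})$ with mean squared error at most $8\delta^2$.

The estimate $g^t$ is $g^0$ plus at most $\ell$ such terms. Since $\ell\ge7$,
$$\mathbb E\|g^t-\nabla f(w^t)\|\le\delta+\sqrt8\,\ell\delta\le3\ell\delta .$$
Smoothness gives
$$f(w^{t+1})\le f(w^t)-\gamma\|\nabla f(w^t)\|+2\gamma\|g^t-\nabla f(w^t)\|+L\gamma^2/2.$$
Summing over $t<T$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|\le\frac\Delta{\gamma T}+6\ell\delta+\frac{L\gamma}2\le\frac\varepsilon8+\frac\varepsilon8+\frac\varepsilon{12}=\frac\varepsilon3 .$$
Markov's inequality gives success probability at least $2/3$.

**Cost.** Running a plan at half speed leaves room to make each call twice, and at most doubles its cost. Returning the sum along the tree of first arrivals costs no more than the plan. A step of level $i$ therefore costs at most $3\cdot2^i\gamma\Lambda(\delta)$.

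There are at most $T/2^i$ such steps and at most $\ell$ levels. Their total cost is at most $3\ell T\gamma\Lambda(\delta)\le25\ell\Delta\Lambda(\delta)/\varepsilon$. ∎

## B Proof of the Lower Bound

We choose small universal constants $\beta_1\gg\beta_2\gg\beta_3$ in this order, and then choose $C_*$ large. The constants $C$ in Sections B.1–B.4 do not depend on these choices.

### B.1 The Hard Instance

**Parameters.** Set
$$r_{\min}=\frac{\varepsilon^+}L,\qquad\eta=\frac{\varepsilon}{\chi\varepsilon^+},\qquad\omega=\frac{\beta_3}{\sqrt n},\qquad m=1+\Big\lceil\log_2\frac{\sqrt n}\eta\Big\rceil,\qquad r^*=\frac{\beta_3\Delta}{18\,\ell m\varepsilon}.$$
We prove the cost bound $r^*\Lambda(\varepsilon^+)/8-W(\varepsilon)$. This implies Theorem 2, since $m=O(\log(n\chi\ell))$.

If $r^*<r_{\min}$, the bound is trivial because $\Lambda(\varepsilon^+)\le W(\varepsilon)/r_{\min}$. Otherwise let $\bar h$ be the largest integer with $r_{\max}:=2^{\bar h}r_{\min}\le r^*$. Then $\bar h+1\le\ell$.

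**Stages.** Define sequences by $\mathcal T_0=(0)$ and $\mathcal T_h=(h,\mathcal T_{h-1},\mathcal T_{h-1},h)$. In this appendix, $t=1,\dots,T$ indexes the entries of $\mathcal T_{\bar h}$, called *stages*. A stage with entry $h$ has scale $r_t=2^hr_{\min}$. Adjacent scales differ by a factor of at most two, and
$$\sum_tr_t=(2\bar h+1)r_{\max}\le2\ell r^*.$$
For each stage $t$ and client $j$, fix a matrix $z^{t,j}$ attaining $P_j(r_t,\varepsilon^+)$.

Stage $t$ has blocks $x_0,\dots,x_m$ and $y_1,\dots,y_n$ in $\mathbb R^D$. We omit the index $t$ when it is clear. The parameter $w$ lists the blocks of all stages, with those of stage $t$ multiplied by $r_t$.

**Hidden vectors.** Each block has a *frame*: a fixed finite configuration of vectors, placed in $\mathbb R^D$ by an independent uniformly random linear isometry.

The frame of $x_i$ consists of orthonormal vectors $u_i,u_{i1},\dots,u_{in}$. The *signature* of client $j$ in this block is
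$$b_{ij}=\theta_iu_i+u_{ij},\qquad\text{where }\theta_i=2^{-i}/\eta\text{ for }i<m,\text{ and }\theta_m=0 .$$
Signatures are nearly parallel for $i=0$ and orthonormal for $i=m$. For $\alpha\in\mathbb R^n$, write $b_i(\alpha)=\sum_j\alpha_jb_{ij}$. Then $\|b_i(\alpha)\|^2=\theta_i^2(\sum_j\alpha_j)^2+\|\alpha\|^2$. Since $\theta_{m-1}^2\le1/n$,
$$\tfrac12\|b_{i-1}(\alpha)\|\le\|b_i(\alpha)\|\le\|b_{i-1}(\alpha)\|\qquad(1\le i\le m). \tag{B.1}$$

The frame of $y_j$ has three mutually orthogonal parts:

- a unit *key* $\kappa_j$;
- *masks* $\hat z_{j1},\dots,\hat z_{jn}$, an isometric copy of the rows of $(100/\varepsilon^+)z^{t,j}$;
- orthonormal *noise vectors* $\nu_{jk\iota}$, for $k\le n$ and $\iota\le100nQ^2$.

**Building blocks.** Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/3,\infty)$. Let $\rho$ be a smooth radial $1$-Lipschitz map of $\mathbb R^D$ with second derivative bounded by $C$. We take it to be the identity on the ball of radius $3$, with $\|\rho\|\le4$.

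The *amplifier* is
$$M(x_0,\dots,x_m)=\max_{\alpha}\ \sum_{i=0}^m\Big[\langle x_i,b_i(\alpha_i)\rangle-\omega\sum_j\alpha_{ij}-\tfrac12\|b_i(\alpha_i)\|^2\Big]+\tfrac14\sum_{i=1}^m\langle b_i(\alpha_{i-1}),b_i(\alpha_i)\rangle, \tag{B.2}$$
where the maximum is over $\alpha_i\in\mathbb R^n_{\ge0}$ with $\|b_i(\alpha_i)\|\le1$.

By (B.1), the quadratic part is at most $-\frac14\sum_i\|b_i(\alpha_i)\|^2$ for all real $\alpha$. So the objective is $\frac12$-strongly concave in the vectors $b_i(\alpha_i)$. It follows that $\nabla M=(b_i(\alpha_i))_i$ at the unique maximizer, and that $\nabla M$ is $2$-Lipschitz. Also $0\le M\le\sum_i\|x_i\|$.

Next define
$$p_j=\langle b_{mj},\rho(x_m)\rangle-\omega,\qquad
\Phi_j=\frac{(p_j)_+^2\,y_j}{\sqrt{p_j^2+\|y_j\|^2}},\qquad
\mu_t=\sum_j\langle\kappa_j,\Phi_j\rangle ,$$
with $\Phi_j=0$ at $(p_j,y_j)=0$. We have $\sum_j(p_j)_+^2\le16$ and $\|\Phi_j\|\le(p_j)_+^2$.

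The first two derivatives of $y/\|(p,y)\|$ have operator norms at most $C/\|(p,y)\|$ and $C/\|(p,y)\|^2$. So the derivative of $\Phi_j$ in $(p_j,y_j)$ has operator norm at most $C(p_j)_+$ and is $C$-Lipschitz. Different $j$ use different pairs $(p_j,y_j)$. Hence $\mu_t$ and $\nabla\mu_t$ are bounded by $C$, and $\nabla\mu_t$ is $C$-Lipschitz.

**Losses.** Put $\Psi_1=1$ and $\Psi_t=\Psi(\mu_{t-1})$ for $t>1$. Let $\bar b=\frac\eta n\sum_kb_{0k}$, so that $1\le\|\bar b\|\le2$. Stage $t$ has a common part and a part private to client $k$:
$$E_t=\tfrac12\sum_i\|x_i\|^2-M\big(\rho(x_0),\dots,\rho(x_m)\big)+\beta_1\Big(\tfrac12\sum_j\|y_j\|^2-\mu_t\Big)-\beta_2\Psi_t\langle\bar b,\rho(x_0)\rangle,$$
$$H_{t,k}=-\beta_2\Psi_t\langle\eta b_{0k}-\bar b,\rho(x_0)\rangle-\beta_1\sum_j\langle\hat z_{jk},\Phi_j\rangle .$$
The *activity* of stage $t$ is $A_t=\Psi_t+\sum_j(p_j)_+^2$. Let $S_t$ be the sum of $A_{t'}$ over later stages $t'$ of the same scale. Set
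$$F_k=\frac\varepsilon{\beta_3}\sum_tr_t\Big[E_t+\big(1-\Psi(S_t)\big)H_{t,k}\Big].$$
Since $\sum_kH_{t,k}=0$, we have $f=(\varepsilon/\beta_3)\sum_tr_tE_t$.

A call of client $k$ draws a uniform index $\iota$ and a uniform sign. It returns the gradient of $F_k$ with every mask $\hat z_{jk}$ replaced by $\hat z_{jk}\pm(100\sigma_k/\varepsilon^+)\nu_{jk\iota}$. This is unbiased, because $F_k$ is affine in the masks. The call's *share* of the key $\kappa_j$ is
$$\kappa_j+\hat z_{jk}\pm(100\sigma_k/\varepsilon^+)\nu_{jk\iota}.$$

### B.2 Verifying the Assumptions

**Lemma B.1.** For every choice of frames, the instance satisfies Assumption 1.

*Proof.* Each $E_t$ has a $C$-Lipschitz gradient in the blocks and involves only stages $t-1$ and $t$. So $\nabla f$ has Lipschitz constant at most $C\varepsilon/(\beta_3r_{\min})\le L$. Also $f(0)=0$ and $E_t\ge-9m$. Therefore $f(0)-\inf f\le18\ell m\varepsilon r^*/\beta_3=\Delta$. This proves a).

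Fix a matrix $B$ with zero row sums, and fix one scale $r$. For a stage of this scale, the vector $H_t=B(H_{t,k})_k$ equals
$$H_t=-\beta_2\Psi_tV_0\,\rho(x_0)-\beta_1\sum_{j\ge1}V_j\Phi_j,$$
for matrices with $\|V_0\|=\eta\|B\|$ and $\|V_j\|=(100/\varepsilon^+)\|Bz^{t,j}\|$. Let $\Upsilon$ bound all these norms over the stages of scale $r$.

We differentiate with respect to $w/r$. The bounds on $\Phi_j$ and the inequality $|\Psi'|\le C\sqrt\Psi$ give
$$\|H_t\|\le C\Upsilon A_t,\qquad\|\nabla H_t\|\le C\Upsilon\sqrt{A_t},\qquad\|\nabla A_t\|\le C\sqrt{A_t},\qquad A_t\le17 .$$
Moreover, $\nabla H_t$ is $C\Upsilon$-Lipschitz and $\nabla A_t$ is $C$-Lipschitz. In these derivative bounds, the contributions of different $j$ add in squares, since they use different pairs $(p_j,y_j)$.

Let $\psi=1-\Psi$, and let $H=\sum_t\psi(S_t)H_t$, summed over the stages of scale $r$. Near a given point, the terms with $S_t>1/3$ vanish. The remaining stages form a final segment, on which $\sum_tA_t\le18$. All sums below are over this segment.

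Each block is used by at most two stages. So on the segment, $\nabla S_t$ and the operator norm of $\nabla^2S_t$ are bounded by $C$. We have
$$\nabla H=\sum_t\psi(S_t)\nabla H_t+\sum_t\psi'(S_t)H_t\nabla S_t^\top .$$
The first sum has norm at most $C\Upsilon(\sum_tA_t)^{1/2}$, and the second at most $C\Upsilon\sum_tA_t$. Thus $\|\nabla H\|\le C\Upsilon$.

The map $\nabla H$ is locally Lipschitz, so it suffices to bound its derivative almost everywhere. Differentiate in a unit direction $\xi$, and let $\xi_t$ be its part in the blocks used by stage $t$. Four kinds of terms arise.

- Differentiating $\nabla H_t$ in the first sum gives at most $C\Upsilon(\sum_t\|\xi_t\|^2)^{1/2}$.
- Differentiating $\psi(S_t)$ gives at most $C\Upsilon(\sum_tA_t)^{1/2}$.
- Differentiating $H_t$ in the second sum gives at most $C\Upsilon\sum_t\sqrt{A_t}\,\|\xi_t\|$.
- Differentiating $\psi'(S_t)\nabla S_t$ gives at most $C\Upsilon\sum_tA_t$.

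Each is at most $C\Upsilon$. So scale $r$ contributes to $B\nabla F(w)$ a term of norm at most $C\varepsilon\Upsilon/\beta_3$, with Lipschitz constant at most $C\varepsilon\Upsilon/(\beta_3r)$.

By admissibility and the choice of $\eta$, we may take $\Upsilon=100/\varepsilon^+$ for $B\in\mathcal B_0$, and $\Upsilon=100r/\varepsilon^+$ for $B\in\mathcal B_1$. There are at most $\ell$ scales, and $100C\ell\varepsilon/(\beta_3\varepsilon^+)\le1$ for large $C_*$. This proves c) and d).

The noise of a call has the same form, with $V_0=0$ and $\Upsilon=100\sigma_k/\varepsilon^+$. Its norm is therefore at most $\sigma_k$, which proves b). ∎

### B.3 Stationary Points Complete Every Stage

**Lemma B.2.** If $\|\nabla f(w)\|\le\varepsilon$, then $\mu_t\ge1/3$ for all $t$.

*Proof.* By induction we may assume $\Psi_t=1$. The gradient of $E_t+(r_{t+1}/r_t)E_{t+1}$ in the blocks of stage $t$ has norm at most $\beta_3$. The second term is absent for $t=T$. Otherwise it contributes at most $C\beta_2$, and only to $x_m$ and the $y_j$.

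It follows that $\|x_i\|\le1+C\beta_1\le2$ for all $i$. So $\rho$ is the identity near each $x_i$. Let $\alpha$ be the maximizer in (B.2). Then
$$\|x_0-b_0(\alpha_0)-\beta_2\bar b\|\le\beta_3,\qquad\|x_i-b_i(\alpha_i)\|\le C\beta_1\quad(i\ge1).$$

We claim that $\|b_i(\alpha_i)\|=1$ for all $i$. Otherwise take the first $i$ where this fails. Then $\alpha_i$ can be increased slightly in any direction $\xi\ge0$. Signatures have nonnegative inner products, so the derivative of the objective in this direction is at least
$$\langle x_i-b_i(\alpha_i),b_i(\xi)\rangle-\omega\sum_j\xi_j+\tfrac14\langle b_i(\alpha_{i-1}),b_i(\xi)\rangle,$$
where $\alpha_{-1}=0$.

If $i=0$, take $\xi=(\eta/n)\mathbf 1$. The derivative is at least $\beta_2-3\beta_3>0$. If $i\ge1$, take $\xi=\alpha_{i-1}$. By (B.1) and $\sum_j\xi_j\le\sqrt n$, the derivative is at least $1/16-C\beta_1-\beta_3>0$. Both cases contradict optimality, which proves the claim.

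Thus $\alpha_m$ is a nonnegative unit vector. Since $\|p-\alpha_m\|\le C\beta_1+\beta_3\le0.1$, we get $\sum_j(p_j)_+^2\ge0.81$.

For a unit vector $\kappa$, let
$$\varphi(y)=\frac12\|y\|^2-\frac{\langle\kappa,y\rangle}{\sqrt{1+\|y\|^2}}.$$
Its only critical point is $s\kappa$, where $s(1+s^2)^{3/2}=1$. The left side equals $8/9$ at $s=1/\sqrt3$, so $s/\sqrt{1+s^2}>1/2$. Also $\|\nabla\varphi(y)\|\ge\|y\|-2$. By rotational symmetry and compactness in the plane, there is a universal $\delta_0>0$ such that
$$\|\nabla\varphi(y)\|\le\delta_0\quad\Longrightarrow\quad\langle\kappa,y\rangle/\sqrt{1+\|y\|^2}\ge1/2 .$$

For $p_j>0$, we have $\nabla_{y_j}E_t=\beta_1p_j\nabla\varphi(y_j/p_j)$, with $\kappa=\kappa_j$. The indices where $\|\nabla\varphi(y_j/p_j)\|>\delta_0$ therefore satisfy
$$\sum p_j^2\le\big(C\beta_2/(\beta_1\delta_0)\big)^2\le0.01.$$
Hence $\mu_t\ge\frac12(0.81-0.01)-0.01>1/3$. ∎

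### B.4 What a Node Can Know

The next lemma says that signatures cannot be forged: a point built from the signatures of a set $J$ activates no client outside $J$. Put $\vartheta=\eta^2/n$ and $\omega'=\vartheta\omega/4$.

**Lemma B.3.** Let $J\subseteq\{1,\dots,n\}$. Suppose that for each $i$ there is $\xi_i\in\mathbb R^n$, supported on $J$, with
$$|\langle\rho(x_i)-b_i(\xi_i),b_{ik}\rangle|\le\omega'\quad\text{for all }k.$$
Then the maximizer of (B.2) at $(\rho(x_i))_i$ is supported on $J$, and $p_k<0$ for $k\notin J$.

*Proof.* The second claim holds because the $b_{mk}$ are orthonormal and $\omega'<\omega$.

For the first, let $\alpha$ be the maximizer among vectors supported on $J$. Let $\lambda_i\ge0$ be the multipliers of the constraints $\frac12\|b_i(\alpha_i)\|^2\le\frac12$, which exist by Slater's condition. Let $\partial_{ik}$ be the derivative of the resulting Lagrangian in $\alpha_{ik}$. We know that $\partial_{ik}\le0$ for $k\in J$. By concavity, it suffices to prove the same for $k\notin J$.

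Fix $i$, and set
$$\pi=\xi_i-(1+\lambda_i)\alpha_i+\tfrac14\alpha_{i-1},\qquad\pi'=\tfrac14\alpha_{i+1}\ge0,$$
with out-of-range terms equal to zero. Both vectors are supported on $J$. Up to an error of at most $\omega'$,
$$\partial_{ik}=c+\pi_k+\pi'_k-\omega,\qquad\text{where}\quad c=\theta_i^2\sum_j\pi_j+\theta_{i+1}^2\sum_j\pi'_j\le\theta_i^2\sum_j(\pi_j+\pi'_j).$$
So $\partial_{ik}\le c-\omega+\omega'$ for $k\notin J$. This is negative if $c\le0$.

If $c>0$, then $J\neq\emptyset$ and $\theta_i>0$. The average of $\pi_k+\pi'_k$ over $J$ is at least $c/(\theta_i^2|J|)\ge\vartheta c$. Averaging $\partial_{ik}\le0$ over $J$ gives $(1+\vartheta)c\le\omega+\omega'$. By the choice of $\omega'$, this implies $c<\omega-\omega'$. ∎

**Cones and levels.** A *schedule* lists the start times of all messages and calls, and the node and time of the output. We may assume that each link carries at most one message per direction per tick. So the number of schedules is exponential in a polynomial of $Q$ and the network size. Fix a schedule. The following definitions depend only on it.

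Every node *holds* stage $1$ from time $0$. Let $s_{t,j}$ be the first time at which client $j$ holds stage $t$. For $s\ge s_{t,j}$, the *cone* $\mathcal C_{t,j}(s)$ is defined by three rules.

- Client $j$ is reached at time $s_{t,j}$.
- An action belongs to the cone if it starts at an already reached node and ends by time $s$.
- A message in the cone reaches its receiver on arrival.

The cone is a plan rooted at $j$, of duration $s-s_{t,j}$. Call it *complete* if it is $\varepsilon^+$-sufficient for $z^{t,j}$. A node holds stage $t+1$ at time $s$ if some complete cone $\mathcal C_{t,j}(s)$ has reached it. The *level* of a node is the largest stage that it holds.

**Knowledge.** Fix the algorithm's random seed and the indices and signs of all calls. With probability at least $0.99$, no client draws the same index twice. Assume this from now on.

Consider a node of level $t\le T$ at time $s$. Let $J$ be the set of $j$ such that $\mathcal C_{t,j}(s)$ has reached it. None of these cones is complete. If the node is a client, it belongs to $J$. Its *knowledge* consists of:

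- all frames of stages before $t$;
- the stage-$t$ signatures of the clients in $J$;
- for each $j\in J$, the shares of the stage-$t$ key $\kappa_j$ from all calls in $\mathcal C_{t,j}(s)$.

A node of level $T+1$ knows everything. Knowledge grows with time. Also, the receiver of a message knows on arrival everything that the sender knew when sending. Indeed, every cone that had reached the sender reaches the receiver, and a complete cone stays complete.

Let $\delta_1=\eta\omega'/8$. Call $w$ *typical* for a node if the following holds for each block $x$ of $w$. Project $x$ onto the span of its frame, and remove the component in the span of the known vectors. The remainder has norm at most $\delta_1\|x\|$.

**Lemma B.4.** Let $w$ be typical for a node of level $t\le T$. Then $\mu_{t'}<1/4$ for all $t'\ge t$. If the node is a client and starts a call at $w$, the answer is determined by $w$ and by its knowledge at the end of the call.

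*Proof.* Recall that $\rho(x_i)$ is a multiple of $x_i$ of norm at most $4$, and $\|b_{ik}\|\le2/\eta$. So Lemma B.3 applies to stage $t$ with the set $J$, and to later stages with the empty set. In particular, $\mu_{t'}=0$ for $t'>t$.

Let $j\in J$. Take a linear combination of the known shares of $\kappa_j$ whose coefficients sum to one. Let $a_k$ be the total coefficient on the $q_k$ calls of client $k$ in the cone. The component along $\kappa_j$ is $1$. By Cauchy–Schwarz, the orthogonal component has squared norm at least
$$\Big(\frac{100}{\varepsilon^+}\Big)^2\Big(\Big\|\sum_ka_kz_k^{t,j}\Big\|^2+\sum_{k:q_k>0}\frac{a_k^2\sigma_k^2}{q_k}\Big)>100^2 ,$$
where the strict inequality holds because the cone is not complete. Combinations whose coefficients sum to zero are orthogonal to $\kappa_j$.

Hence the projection of $\kappa_j$ onto the known span has norm at most $0.01$. Typicality gives $\langle\kappa_j,y_j\rangle\le(0.01+\delta_1)\|y_j\|$. Therefore $\mu_t\le16(0.01+\delta_1)<1/4$.

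It follows that later stages contribute only their quadratic terms to the gradient, and their activities vanish near $w$. In particular, $S_t=0$ near $w$. So stage $t$ contributes through $E_t+H_{t,k}$, where $k$ is the caller.

In this sum, the two terms containing $\Psi_t$ combine to $-\beta_2\Psi_t\langle\eta b_{0k},\rho(x_0)\rangle$, and $k\in J$. The keys and masks combine into this call's shares of $\kappa_j$, and only $j\in J$ contribute. The maximum in (B.2) may be restricted to $J$. Earlier stages depend on stage $t$ only through $A_t$, which uses only signatures in $J$. All of these vectors are known at the end of the call. ∎

**All queries are typical.** For a fixed schedule, define an *ideal run*. It performs exactly the scheduled actions, using blank messages or zero queries if the algorithm would not have acted. It answers each call by the reduced formula in the proof of Lemma B.4, or exactly at level $T+1$. By induction on time, the state of each node in the ideal run is a function of its knowledge.

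Condition on the knowledge of a node. In each block, the unknown part of the frame is still uniformly random in the orthogonal complement of the known span. Let $n'$ bound the dimensions of the frames, and take $D\ge2n'$. By concentration on the sphere, the node's query or output violates typicality in a given block with probability at most
$$2n'\exp\big(-D\delta_1^2/(4n')\big).$$

Take a union bound over schedules, queries and blocks. For polynomially large $D$, with probability at least $0.99$, all queries and outputs of all ideal runs are typical. On this event, induction on time shows that the real run equals the ideal run for its own schedule.

By averaging, we can fix frames for which this event and the absence of repeated indices hold together with probability at least $9/10$. Lemmas B.2 and B.4 then show that **the output can be $\varepsilon$-stationary only if the output node holds stage $T+1$.**

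### B.5 Obtaining the Final Result

Suppose the output node holds stage $T+1$ at the output time $s_{T+1}$. Trace the definition of holding backwards. This gives clients $j_1,\dots,j_T$ and times $s_t=s_{t,j_t}$ such that $\mathcal C_{t,j_t}(s_{t+1})$ is complete and, for $t<T$, reaches $j_{t+1}$.

Let $\Gamma_t$ be the cost of this cone. The cones occupy consecutive time intervals, and every action has positive duration. So they share no action, and the run costs at least $\sum_t\Gamma_t$.

Let $\operatorname{dist}$ be the shortest-path metric with link lengths $c_e+c_0\tau_e$. Abbreviate $P_j(r)=P_j(r,\varepsilon^+)$. Then
$$\Gamma_t\ge P_{j_t}(r_t),\qquad\Gamma_t\ge\operatorname{dist}(j_t,j_{t+1}),\qquad P_j(r)\le\operatorname{dist}(j,j')+P_{j'}(r).$$
The last inequality follows by placing a path from $j$ to $j'$ before a plan rooted at $j'$. Set
$$\Lambda_0=\min_j\ \max_{0\le h\le\bar h}\frac{P_j(2^hr_{\min})}{2^hr_{\min}} .$$

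Call a stage with entry $0$ a *leaf*. Each copy of $\mathcal T_h$ contains $2^h$ leaves. For each leaf $t$, choose $h$ with $P_{j_t}(2^hr_{\min})\ge\Lambda_02^hr_{\min}$. Mark the copy $\mathcal I$ of $\mathcal T_h$ that contains $t$. Its first stage $t_0$ has scale $2^hr_{\min}$, so
$$\Lambda_02^hr_{\min}\le\operatorname{dist}(j_t,j_{t_0})+P_{j_{t_0}}(r_{t_0})\le2\sum_{t'\in\mathcal I}\Gamma_{t'} .$$

Any two copies are nested or disjoint. The maximal marked copies are therefore disjoint, and they cover all $2^{\bar h}$ leaves. Summing over them gives $\sum_t\Gamma_t\ge\Lambda_0r_{\max}/2$.

Finally, $P_j(r)$ is nondecreasing in $r$ and at most $W(\varepsilon)$. So $\Lambda(\varepsilon^+)\le\max\{2\Lambda_0,\ W(\varepsilon)/r_{\max}\}$. Since $r_{\max}>r^*/2$, the cost is at least
$$\frac{r_{\max}\Lambda(\varepsilon^+)-W(\varepsilon)}4\ \ge\ \frac{r^*\Lambda(\varepsilon^+)}8-W(\varepsilon).$$
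This completes the proof of Theorem 2. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Let $\varepsilon_1=48\ell\varepsilon^+$. If $\varepsilon_1^2>L\Delta$, then $\|\nabla f(0)\|\le\sqrt{2L\Delta}\le2\varepsilon_1$, and the origin suffices.

Otherwise fix any price vector $c\ge0$. The given algorithm succeeds with probability at least $2/3$ and always costs at most $\langle c,R\rangle$. So Theorem 2 gives
$$\frac{\Delta\,\Lambda(\varepsilon^+)}{\ell\varepsilon}\le C\log(n\chi\ell)\,\langle c,R+R^0(\varepsilon)\rangle .$$
Apply Theorem 1 at accuracy $\varepsilon_1$. Its estimation accuracy is at least $\varepsilon^+$. Hence some inputs make Algorithm 1 succeed at accuracy $\varepsilon_1$ with cost at most $\langle c,\bar R\rangle$, where $\bar R=C\log(n\chi\ell)(R+R^0(\varepsilon))$ with a larger $C$.

Let $\mathcal S$ be the set of expected resource vectors of all inputs obtained in this way. These vectors do not depend on the instance, and the success guarantee does not depend on the prices. For every $c\ge0$, some element of $\mathcal S$ has cost at most $\langle c,\bar R\rangle$.

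By separation, $\bar R$ lies in the closure of $\operatorname{conv}\mathcal S$ plus the nonnegative orthant. All entries of $\bar R$ are positive, so some element of $\operatorname{conv}\mathcal S$ is entrywise at most $2\bar R$. Draw the inputs from that mixture. ∎

### C.2 Proof of Corollary 2

Here $z$ is $r$-admissible exactly when it sums to zero, obeys both divergence bounds, and has $\|z_j\|\le Lr$ for all $j$.

**Traffic, upper bound.** Let $s=Lr/\varepsilon\ge1$. Sample $N'$ groups and $K'$ clients in each, without replacement, where
$$N'=\min\big\{N,\lceil4\min(s,\zeta_g/\varepsilon)^2\rceil\big\},\qquad K'=\min\big\{K,\lceil4\min(s,\zeta_l/\varepsilon)^2/N'\rceil\big\}.$$
Each sampling step is either exhaustive or adds at most $\varepsilon^2/4$ to the mean squared error of the plain average. So some sample has squared error at most $\varepsilon^2/2$. Enough free calls make it sufficient.

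We have $N'\le5\min(s,X)^2\le5sX$ and $N'K'\le N'+5\min(s,Y)^2\le N'+5sY$. The cost is at most
$$(N'+1)c_g+(N'K'+1)c_l=O\big(s(c_gX+c_lY)\big).$$
Dividing by $r=s\varepsilon/L$ gives the bound.

**Traffic, lower bound.** For $j\in\mathcal V_i$, use standard basis vectors to define
$$z_j=\alpha\big(e_i-\tfrac1N\mathbf 1\big)\oplus\beta\big(e_j-\tfrac1K\mathbf 1_{\mathcal V_i}\big)\in\mathbb R^N\oplus\mathbb R^n .$$
For weights $a$ with group totals $\bar a_i$,
$$\Big\|\sum_ja_jz_j\Big\|^2=\alpha^2\Big(\sum_i\bar a_i^2-\frac1N\Big)+\beta^2\Big(\sum_ja_j^2-\frac1K\sum_i\bar a_i^2\Big),$$
and both terms are nonnegative.

First take $\alpha=\min\{2\sqrt N\varepsilon,\zeta_g\}$, $\beta=0$ and $r=\alpha/L\le2\varepsilon X/L$. Sufficiency forces $\sum_i\bar a_i^2\le\min\{3/4,2/X^2\}$. So the plan uses at least $\max\{2,X^2/2\}$ groups, and as many server links. Hence $\Lambda(\varepsilon)\ge c_gXL/(4\varepsilon)$. This is enough when $Y<3X$.

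If $Y\ge3X$, also take $\alpha=\varepsilon X$, $\beta=\varepsilon Y$ and $r=2\varepsilon Y/L$. Sufficiency forces $\sum_i\bar a_i^2\le2/X^2$, and then
$$\sum_ja_j^2\le\frac1{Y^2}+\frac2{KX^2}\le\frac3{Y^2}.$$
So the plan uses at least $Y^2/3$ client links. Hence $\Lambda(\varepsilon)\ge c_lYL/(6\varepsilon)$.

Without hubs, the same counts apply with every client link priced at $c_g$.

**Time, upper bound.** A global aggregation is sufficient at every scale and takes $O(G+\sigma^2/(n\varepsilon^2))$ ticks. If $\zeta_g\le\varepsilon/(2\sqrt N)$, every group mean of $z$ has norm at most $\varepsilon/2$. Then the coordinator's own group is sufficient in $O(I+\sigma^2/(K\varepsilon^2))$ ticks.

**Time, lower bound.** Take $r=2\varepsilon/L$ and a unit vector $u$. By (1) and Cauchy–Schwarz, every sufficient plan makes at least $\sigma^2/\varepsilon^2$ calls. A plan that uses a client outside the group of $v$ therefore takes $\Omega(G+\sigma^2/(n\varepsilon^2))$ ticks. A plan that stays in the group but uses a client other than $v$ takes $\Omega(I+\sigma^2/(K\varepsilon^2))$ ticks.

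Let $z_v=2\varepsilon u$, let $z_j=-2\varepsilon u/(K-1)$ on the rest of that group, and let $z_j=0$ elsewhere. This is admissible, and it forces the plan to use a client other than $v$.

If $\zeta_g\ge3\varepsilon/\sqrt N$, instead let $z_j=2\varepsilon u$ on the whole group of $v$ and $z_j=-2\varepsilon u/(N-1)$ elsewhere. Its squared global divergence is at most $8\varepsilon^2/N$, so it is admissible. It forces the plan to use a client outside the group. ∎
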